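# NEARLY OPTIMAL COMMUNICATION FOR HIGH-DIMENSIONAL GAUSSIAN-KERNEL SUPPORT VECTOR MACHINES OVER SWITCHING NETWORKS

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how much communication a switching network needs to train a Gaussian-kernel support vector machine with regularized bias on bounded inputs. Let $p$ be the input dimension, $\lambda$ the regularization parameter, $\varepsilon$ the objective accuracy, and $Q=\min\{\sqrt p,1/\varepsilon\}$. We consider $M$ agents that share randomness and know their current neighbors. The network is $B$-jointly connected, has doubly stochastic weights whose nonzero entries are at least $v$, and carries one bit per link per step. We give an algorithm with expected running time $\tilde O(B(Q+M^9)/(v\lambda\varepsilon))$. Afterwards, every agent can evaluate a classifier of expected suboptimality $\varepsilon$ at any given input, with root mean square error $\varepsilon$. Conversely, if $\lambda$ and $\varepsilon$ are small and $p$ is at least a fixed positive power of $1/(\lambda\varepsilon)$, every interactive protocol needs $\Omega(Q/(\lambda\varepsilon))$ bits across every balanced cut. For small $\lambda,\delta$ and $p\geqslant\lambda^{-3}\delta^{-4}$, even one label with decision value at least $\delta$ in magnitude needs $\tilde\Omega(\lambda^{-3}\delta^{-4})$ bits, which is also tight up to logarithmic factors.

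*Keywords:* nonlinear support vector machine, multi-agent system, switching network, communication complexity, random features

*Classification:* 68Q11, 68W15, 93A14

## 1. INTRODUCTION

The support vector machine (SVM) is a standard method for binary classification. When the training data are spread over a network, one would like every agent to obtain the classifier that a central unit would have computed, at a small communication cost. This is difficult for nonlinear kernels, because the classifier lies in an infinite-dimensional space and is normally described by training samples.

Existing designs exchange samples or finite-dimensional summaries. Support vectors are exchanged in [16], function values at common points in [9], and representatives of the data in [6]. Wang, Lin and Qin [22] combined random Fourier features [18] with a distributed sub-gradient method for jointly connected switching networks. Their $O(\ln T/T)$ bound concerns the problem obtained after the features are fixed. Each message is a full vector of real coefficients, and the constant grows polynomially with the number of agents. Later decentralized random-feature methods include [19, 23].

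These works leave open the least communication needed for the *exact* kernel problem. There are two natural benchmarks for accuracy $\varepsilon$. Sharing a random subsample costs $\tilde O(p/(\lambda\varepsilon))$ bits [2, 20]. For random features, the usual Monte Carlo estimate asks for about $1/(\lambda\varepsilon^2)$ coordinates in each message. The doubly stochastic method of Dai et al. [8] uses about $\varepsilon^{-2}$ features in total for fixed $\lambda$, and random projections give nearly dimension-free communication for linear models [1].

The lower bounds that we know address other questions. They count rounds of restricted algorithms [3, 15], memory in a single pass over the data [2], or bits for regression, linear programming and general finite sums [10].

This paper gives matching upper and lower bounds, up to logarithmic factors, in high dimension. We use the Gaussian kernel, a regularized bias, and the communication model of Section 2. With $Q=\min\{\sqrt p,1/\varepsilon\}$, the contributions are as follows.

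- **An algorithm that aggregates $\tilde O(Q/(\lambda\varepsilon))$ bits.** For $p<\varepsilon^{-2}$, a few shared samples define a rough classifier, and random features carry only the correction. This saves a factor $\sqrt p$ over subsampling. For $p\geqslant\varepsilon^{-2}$, no sample is shared, and the whole training aggregates about as many bits as one message of the random-feature benchmark contains.

- **Summation over switching networks at nearly the link rate.** Vectors of $D$ short integers can be summed exactly in expected time $\tilde O(B(D+M^9)/v)$. For long vectors, the number of agents enters only through logarithms and the weight bound $v$.

- **Lower bounds for all interactive protocols.** For each fixed integer $d$, small $\lambda,\varepsilon$ and $p\geqslant4d(\lambda\varepsilon)^{-1/d}$, training needs $\Omega(Q/(\lambda\varepsilon))$ bits. In this range, for constant $v\leqslant1/3$ and $M^9\leqslant Q$, the optimal worst-case training time is $\tilde\Theta(BQ/(\lambda\varepsilon))$. For small $\lambda,\delta$ and $p\geqslant\lambda^{-3}\delta^{-4}$, one label with decision value at least $\delta$ in magnitude is nearly as expensive as training to accuracy $\lambda\delta^2$.

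Several ingredients come from earlier work. Fresh features at each step, and the comparison with a sequence in the kernel space, are from [8]. The rough classifier acts as a control variate, in the spirit of [14]. The summation uses backpressure routing to a set of destinations [4, 21] and random linear coding [12]. The lower bounds reduce from a form of the Gap-Hamming problem [7], through results of Hadar, Liu, Polyanskiy and Shayevitz [11] and of Iyer and Rao [13]. A factor $\sqrt p$ also occurs for coresets of kernel density estimates [17], where it counts $p$-dimensional points rather than bits.

Section 2 formulates the problem. Section 3 develops the summation procedure and the feature approximation. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. PRELIMINARIES AND SVM FORMULATION

There are $M\geqslant2$ agents. Agent $i$ holds $n_i\geqslant1$ samples $(x_{ij},y_{ij})\in\mathbf R^p\times\{-1,1\}$ with $\|x_{ij}\|\leqslant X_{\max}$, where $X_{\max}\geqslant2$. Put
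$$k(x,x')=e^{-\|x-x'\|^2/2},\qquad K=k+1 .$$
Other bandwidths correspond to rescaling the inputs. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For $\lambda\in(0,1]$, the centralized SVM $f^*$ minimizes
$$F(f)=\frac\lambda2\|f\|^2+\sum_{i=1}^M\frac1{Mn_i}\sum_{j=1}^{n_i}\max\{0,1-y_{ij}f(x_{ij})\},\qquad f\in\mathcal H. \tag{1}$$
Up to a factor $M$, this is the problem of [22] before feature approximation, with zero slack constants. The constant in $K$ represents the bias, which is regularized as in [22, Remark 4.1].

Strong convexity gives
$$\|h-f^*\|^2\leqslant2\big(F(h)-F(f^*)\big)/\lambda. \tag{2}$$
By the optimality condition, a function
$$f=\frac1\lambda\sum_{i,j}\frac{\alpha_{ij}y_{ij}}{Mn_i}K(x_{ij},\cdot),\qquad\alpha_{ij}\in[0,1], \tag{3}$$
equals $f^*$ if $\alpha_{ij}=1$ whenever the margin $y_{ij}f(x_{ij})$ is below $1$, and $\alpha_{ij}=0$ whenever it is above $1$.

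The network is a sequence of directed graphs $\mathcal G(t)$, $t=0,1,\dots$, with weight matrices $A(t)$. We use the connectivity assumption of [22].

**Assumption 2.1.** For some $v\in(0,1]$ and some integer $B\geqslant1$:

(a) every $A(t)$ is doubly stochastic;

(b) the diagonal entries of $A(t)$ and the weights of the links of $\mathcal G(t)$ are at least $v$, and all other entries vanish;

(c) the union of any $B$ consecutive graphs is strongly connected.

We call $B$ consecutive steps a *window*. At each step, each active link carries one bit, and different links may carry different bits. Each agent knows the parameters, its own index, and the indices of its current in-neighbors and out-neighbors. The agents share a source of randomness, and local computation is free. The graph sequence is unknown to the agents and does not depend on their randomness. This model gives the agents more information than the iteration of [22] uses; Remark 4.4 treats a weaker one.

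**Definition 2.2.** Let $\varepsilon\in(0,1]$. A protocol is *$\varepsilon$-accurate* if, for every data set, there is a random $h\in\mathcal H$, defined jointly with the run, such that $\mathbb EF(h)\leqslant F(f^*)+\varepsilon$ and:

(P) every agent $i$ outputs a predictor $\hat f_i$ with $\mathbb E(\hat f_i(x)-h(x))^2\leqslant\varepsilon^2$ for each fixed $x\in\mathbf R^p$;

(S) every agent $i$ outputs a share $h^i\in\mathcal H$, and $h=\sum_ih^i$.

Property (P) lets every agent classify new inputs on its own. It is a guarantee at each input, not simultaneously over all inputs. Property (S) is the usual output of dual methods. Our algorithm has both properties, while the lower bound needs only one of them. By (2) and $K(x,x)=2$, property (P) implies
$$\mathbb E(\hat f_i(x)-f^*(x))^2\leqslant2\varepsilon^2+8\varepsilon/\lambda\leqslant10\varepsilon/\lambda. \tag{4}$$

Throughout, $Q=\min\{\sqrt p,1/\varepsilon\}$. A tilde hides factors polylogarithmic in $M$, $X_{\max}$, $1/v$, $1/\lambda$ and the inverse accuracy.

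We need two known results on two-party protocols. Shared randomness is regarded as part of the transcript but is not charged. Strings $X,Y\in\{-1,1\}^N$ are *$\rho$-correlated* if the pairs $(X_l,Y_l)$ are independent, have uniform marginals, and satisfy $\mathbb EX_lY_l=\rho$.

**Lemma 2.3.** (Hadar et al. [11, inequality (10)]) Let $P^\rho$ be the law of the transcript of a $C$-bit interactive protocol on $\rho$-correlated strings. Then $\mathrm{KL}(P^\rho\|P^0)\leqslant\rho^2C$, in bits.

For a $\pm1$-valued function $g(X,Y)$ and an input law $\mathcal D$, let $\mathrm{adv}_{\mathcal D}(C,g)$ be the supremum of $\mathbb E[g\cdot\text{output}]$ over $C$-bit protocols with output $\pm1$. Let $g^{\oplus n}$ be the product of $g$ over $n$ input pairs.

**Lemma 2.4.** (Iyer and Rao [13, Theorem 11]) There is a universal $\kappa>0$ such that, if $C>1/\kappa$ and $\mathrm{adv}_{\mathcal D}(C,g)\leqslant\kappa$, then
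$$\mathrm{adv}_{\mathcal D^n}\big(\kappa C\sqrt n/\log(Cn),\,g^{\oplus n}\big)\leqslant2^{-\kappa n}.$$

## 3. DISTRIBUTED NONLINEAR SVM LEARNING

The agents will communicate only by summing integer vectors. Section 3.1 implements this operation. Section 3.2 introduces the quantities to be summed.

### 3.1. Summation over a switching network

One bit held by a known agent can be *flooded* in $M-1$ windows: each agent repeatedly sends the logical OR of the bits it has seen. We use this slow operation only for control information and small remainders.

**Lemma 3.1.** Under Assumption 2.1(c), agent 1 can deliver a string $z\in\mathbf F_2^n$ to all agents in expected time $O(B(n+M^4\log(n+2)))$. All agents stop simultaneously.

*Proof.* Use $2M$ epochs of $W=\lceil n/M\rceil+3$ windows each. At the start of an epoch, let $z_1=z$. For $u\ne1$, let $z_u$ list the bits that $u$ received in earlier epochs, ordered by epoch, sender and position. On each of the first $W$ activations of each outgoing link in the epoch, agent $u$ sends the inner product of $z_u$ with a shared uniform binary vector. These vectors are independent and are indexed by epoch, link and position.

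At the end, flood the number of bits sent on every link in every epoch. This takes $O(BM^4\log(n+2))$ steps. Everyone then knows all the linear maps $z\mapsto z_u$.

Fix $z\ne0$, and let $U=\{u:z_u\neq0\}$. While $U$ is a proper subset of the agents, at least $W$ independent uniform bits leave it in each epoch. Given the past, it therefore fails to grow with probability at most $2^{-W}$. If it is still proper at the end, at least $M$ epochs have failed. This has probability at most $2^{2M-MW}\leqslant2^{-n-M}$.

By a union bound over $z$, all the maps are injective with probability at least $3/4$. Everyone can check this event, and the procedure is repeated until it occurs. □

Summation is harder, because partial sums must meet without knowledge of the future topology. We route them to a random half of the agents that still hold data. With high probability, this choice has low congestion in every window.

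**Theorem 3.2.** Suppose Assumption 2.1 holds and each agent has a vector in $(\mathbf Z/2^b\mathbf Z)^D$. Put $P=b+\lceil\log_2(MD+1)\rceil$. All agents can obtain the exact sum, and stop simultaneously, in expected time
$$O\Big(\frac Bv\,(D+M^9)\,P\,\log\frac{MDP}v\,\log M\Big).$$

*Proof.* We proceed in stages. At the start of a stage, the agents of a known set $S\ni1$ hold vectors with the required sum. Initially $S$ contains all agents. Using shared randomness, form $S'$ by keeping agent 1 and keeping each other member of $S$ independently with probability $1/2$. The stage transfers the data to $S'$.

Choose an integer $\Lambda=O(\log(MDP/v))$ such that, with $W=\lceil8\Lambda M^2P/v\rceil$,
$$2M\,\lceil D/M^2\rceil\,W\,2^{-\Lambda}\leqslant1/D. \tag{5}$$

*The procedure.* A packet consists of a coordinate index and a value, and is padded to $P$ bits. Each agent in $S\setminus S'$ splits its vector into $D$ packets. Each agent $u\notin S'$ keeps an initially empty queue, of length $q_u$, to which arriving packets are appended. Agents in $S'$ add arriving packets to their vectors and have $q_u=0$. The stage has $\lceil D/M^2\rceil$ epochs, each with three parts.

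1. All queue lengths are flooded, in $M^2P$ windows.
2. For $W$ windows, each $u$ with $q_u\geqslant M^4$ transmits up to $M^3$ packets to each $w$ with $q_w<q_u$, one bit per activation of the link. Here $q$ denotes the flooded values. Different links use different packets. A packet leaves the queue of $u$ only if it is completely transmitted; otherwise the receiver discards it.
3. Each agent in $S\setminus S'$ puts its next $M^2$ packets, or all that remain, into its queue.

After the last epoch, the queue lengths and all queued packets are flooded, and agent 1 adds these packets to its vector. The sum is always preserved. It remains to bound the number of packets left for this last step.

*Cuts.* For each window of part 2, fix a spanning tree of the union graph, ignoring directions. The positions of these windows do not depend on $S'$. A set $U\not\ni1$ is determined by the tree edges that cross it, so at most $M^c$ such sets have $c$ crossing edges. Such a set misses $S'$ with probability $2^{-|U\cap S|}$. Hence, except with probability $\sum_{c\geqslant1}(M2^{-\Lambda})^c\leqslant2M2^{-\Lambda}$, every nonempty $U$ disjoint from $S'$ satisfies
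$$c\geqslant\max\{1,|U\cap S|/\Lambda\}\geqslant(|U\cap S|+1)/(2\Lambda).$$
By (5), this holds in all these windows with probability at least $1-1/D$. Assume that it does.

The total weight crossing $U$ during a window is at least $vc$. By double stochasticity, exactly half of it leaves $U$. Weights are at most one, so at least $vc/2$ link activations leave $U$. Over part 2 of an epoch, there are thus at least $2M^2P(|U\cap S|+1)$ such activations.

Let $n_{uw}$ count the activations of $(u,w)$ in part 2, and put $c_{uw}=\min\{M^3,\lfloor n_{uw}/P\rfloor\}$. Then
$$\sum_{u\in U,\,w\notin U}c_{uw}\geqslant M^2(|U\cap S|+1). \tag{6}$$
Indeed, (6) is immediate if one term equals $M^3$. Otherwise, rounding loses at most $M^2$ in total.

*Queues.* Let $\Phi=\sum_uq_u^2$. Each queue changes by at most $M^4$ in an epoch. Agents with $q_u<M^4$ contribute at most $M^9$ to $\sum_{u,w}c_{uw}(q_u-q_w)_+$. The change in $\Phi$ is therefore at most
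$$2M^2\sum_{u\in S}q_u-2\sum_{u,w}c_{uw}(q_u-q_w)_++3M^9 .$$
Apply (6) to $U=\{u:q_u>s\}$ and integrate over $0\leqslant s<\max_uq_u$. This gives
$$\sum_{u,w}c_{uw}(q_u-q_w)_+\geqslant M^2\Big(\sum_{u\in S}q_u+\max_uq_u\Big).$$
So $\Phi$ changes by at most $3M^9-2M^2\max_uq_u$, which is negative when $\Phi>4M^{15}$. Consequently $\Phi\leqslant9M^{15}$ throughout, and $\sum_uq_u\leqslant\sqrt{M\Phi}\leqslant3M^8$.

*Running time.* On the exceptional event there are at most $MD$ packets. The expected remainder is thus $O(M^8)$ packets, and flooding it takes expected time $O(BPM^9)$. The epochs take $O(B\Lambda P(D+M^2)/v)$ steps. Both bounds hold conditionally on the earlier stages. The expected number of stages until $S=\{1\}$ is $O(\log M)$. Finally, Lemma 3.1 distributes the sum. □

### 3.2. Feature mapping approximation around an anchor

Define a random function $\psi$ as follows. With probability $1/2$, it is the constant $\sqrt2$. Otherwise, $\psi(x)=2\cos(w^\top x+u)$, with independent $w\sim N(0,I_p)$ and $u$ uniform on $[0,2\pi]$. Then $|\psi|\leqslant2$ and $\mathbb E\psi(x)\psi(x')=K(x,x')$ [18].

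For a finitely supported signed measure $\nu$, write $\nu(f)=\int f\,d\nu$ and $K\nu=\int K(x,\cdot)\,d\nu(x)$. For $h\in\mathcal H$,
$$\nu(h)=\langle K\nu,h\rangle,\qquad\mathbb E[\nu(\psi)\psi(x)]=K\nu(x),\qquad\mathbb E\,\nu(\psi)^2=\|K\nu\|^2. \tag{7}$$
Thus one scalar $\nu(\psi)$ gives an unbiased estimate of the function $K\nu$, and its variance is small when $\|K\nu\|$ is small.

Put $\mu=\varepsilon/10$ and smooth the hinge loss by
$$\ell(z)=\max_{0\leqslant\alpha\leqslant1}\{\alpha(1-z)-\mu\alpha^2/2\}.$$
This function is convex, nonnegative and 1-Lipschitz, and $\ell'$ is $1/\mu$-Lipschitz. For any function $f$, not necessarily in $\mathcal H$, define
$$L(f)=\sum_{i,j}\frac{\ell(y_{ij}f(x_{ij}))}{Mn_i},\qquad\nu^i_f=\sum_j\frac{y_{ij}\ell'(y_{ij}f(x_{ij}))}{Mn_i}\,\delta_{x_{ij}},\qquad\nu_f=\sum_i\nu_f^i .$$
Let $f_\mu$ minimize $F_\mu=L+\frac\lambda2\|\cdot\|^2$ on $\mathcal H$, and put $\nu^*=\nu_{f_\mu}$. Then
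$$0\leqslant F-F_\mu\leqslant\mu/2,\qquad\lambda f_\mu=-K\nu^*,\qquad\|f_\mu\|^2\leqslant2/\lambda. \tag{8}$$

The *anchor of size $R$* is a function $f_0=-K\bar\nu/\lambda$ whose measure $\bar\nu$ is known to all agents. For $R=0$, take $\bar\nu=0$. For $R\geqslant1$, draw $R$ independent samples, each by choosing a uniform agent and then a uniform sample of that agent. Round their inputs to the grid of spacing $1/(R\sqrt p)$ and share them. Let $f_0$ minimize the smoothed objective on these samples. Its optimality condition supplies $\bar\nu$. In both cases $\|f_0\|^2\leqslant2/\lambda$.

**Lemma 3.3.** Let $E_0=F_\mu(f_0)-F_\mu(f_\mu)$. Then $\mathbb EE_0\leqslant\bar E$, where $\bar E=1$ for $R=0$ and $\bar E=7/(\lambda R)$ for $R\geqslant1$.

*Proof.* For $R=0$, use $F_\mu(0)\leqslant1$. For $R\geqslant1$, we use the stability argument of [5]. Let $\tilde F_\mu$ be the smoothed objective with all inputs rounded.

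Each loss term is $\sqrt2$-Lipschitz on $\mathcal H$. By strong convexity, replacing one of the $R$ samples moves $f_0$ by at most $2\sqrt2/(\lambda R)$. It therefore changes any loss value by at most $4/(\lambda R)$. Exchanging a sample with an independent copy shows that $\mathbb E\tilde F_\mu(f_0)$ exceeds the expected minimum of the sampled objective by at most $4/(\lambda R)$. That expected minimum is at most $\tilde F_\mu(f_\mu)$.

Finally, $\|K(x,\cdot)-K(x',\cdot)\|\leqslant\|x-x'\|$. Hence $|\tilde F_\mu-F_\mu|\leqslant\sqrt{2/\lambda}/R$ at both $f_0$ and $f_\mu$. The claim follows from $4+2\sqrt2<7$. □

## 4. DISTRIBUTED ANCHORED RANDOM-FEATURE SVM ALGORITHM

Take $R=\lceil1/(\lambda\varepsilon\sqrt p)\rceil$ if $p<\varepsilon^{-2}$, and $R=0$ otherwise. Set
$$\eta=\frac\mu4,\qquad\vartheta=\frac1{1+\eta\lambda},\qquad T=\Big\lceil\frac2{\eta\lambda}\ln\frac8\mu\Big\rceil,\qquad m=\Big\lceil\frac{6\bar E}\mu\Big\rceil+2 .$$
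Then $m\geqslant3$, $m=O(Q)$ and $Rp=O(Q/(\lambda\varepsilon))$.

**Algorithm 1** Distributed Anchored Random-Feature SVM Algorithm

1. Compute the anchor $(f_0,\bar\nu)$. Each agent sets $h_0^i=f_0/M$.
2. For $t=0,\dots,2T-1$:
   - Draw independent shared features $\psi_{t1},\dots,\psi_{tm}$.
   - Agent $i$ rounds each $\nu^i_{f_t}(\psi_{ts})$, randomly and without bias, to an adjacent multiple of $\sqrt{\lambda\mu}/M$.
   - Sum these values over the agents by Theorem 3.2. Let $c_{ts}$ be the $s$th sum minus $\bar\nu(\psi_{ts})$.
   - With $\hat g_t=\frac1m\sum_sc_{ts}\psi_{ts}$, agent $i$ updates
$$f_{t+1}=\vartheta(f_t-\eta\hat g_t)+(1-\vartheta)f_0,\qquad h^i_{t+1}=\vartheta(h^i_t-\eta K\nu^i_{f_t}).$$
3. Agent $i$ outputs $\hat f_i=\frac1T\sum_{t=T}^{2T-1}f_t$ and $h^i=\frac1T\sum_{t=T}^{2T-1}h^i_t$.

All agents hold the same $f_t$. Define
$$h_t=\sum_ih_t^i,\qquad g_t=K(\nu_{f_t}-\bar\nu),\qquad e_t=f_t-h_t .$$
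Since $(1-\vartheta)f_0=-\vartheta\eta K\bar\nu$, we have
$$e_0=0,\qquad e_{t+1}=\vartheta\big(e_t-\eta(\hat g_t-g_t)\big). \tag{9}$$
By (7), $\hat g_t(x)-g_t(x)$ has mean zero given the past.

Let $\mathcal B(f)=L(f)-L(f_\mu)-\nu^*(f-f_\mu)\geqslant0$. By (8),
$$F_\mu(h)-F_\mu(f_\mu)=\mathcal B(h)+\tfrac\lambda2\|h-f_\mu\|^2,\qquad h\in\mathcal H. \tag{10}$$
In the next two lemmas, expectations are conditional on the anchor. Write
$$r_t=\lambda\,\mathbb E\|h_t-f_\mu\|^2,\qquad N_t=\frac1\mu\sup_x\mathbb E\,e_t(x)^2,\qquad Z=\frac{6E_0+2\mu}m .$$
The first lemma bounds the accumulated feature noise in terms of the suboptimality of the anchor.

**Lemma 4.1.** For all $t$, $N_t\leqslant Z+r_t/m$.

*Proof.* Put $V_t=\mathbb Ec_{t1}^2$. The total rounding error has conditional mean zero and magnitude at most $\sqrt{\lambda\mu}$. So (7) gives $V_t\leqslant\mathbb E\|g_t\|^2+\lambda\mu$. Since $|\psi|\leqslant2$, we have $\mathbb E\hat g_t(x)^2\leqslant4V_t$. By (9) and the orthogonality of martingale differences,
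$$\mathbb E\,e_t(x)^2\leqslant\frac{4\eta^2}m\sum_{s<t}\vartheta^{t-s}V_s. \tag{11}$$

The functional $\tilde L(f)=L(f)-\bar\nu(f)$ is convex, and its derivative at $f_t$ is $\nu_{f_t}-\bar\nu$. Smoothness of $\ell$ and $\eta=\mu/4$ give
$$\mathbb E\tilde L(f_t-\eta\hat g_t)\leqslant\mathbb E\tilde L(f_t)-\eta\,\mathbb E\|g_t\|^2+\frac{2\eta^2}\mu V_t\leqslant\mathbb E\tilde L(f_t)-\frac\eta2V_t+\eta\lambda\mu .$$
Let $D_t=\tilde L(f_0)-\mathbb E\tilde L(f_t)$. By convexity, $D_{t+1}\geqslant\vartheta(D_t+\eta V_t/2-\eta\lambda\mu)$. Since $D_0=0$ and $\eta\lambda\sum_{s\geqslant1}\vartheta^s=1$,
$$\frac\eta2\sum_{s<t}\vartheta^{t-s}V_s\leqslant D_t+\mu .$$
With (11), this gives $N_t\leqslant2(D_t+\mu)/m$.

Up to an additive constant, $\tilde L(f)=\mathcal B(f)+(\nu^*-\bar\nu)(f)$. Moreover, $K(\nu^*-\bar\nu)=\lambda(f_0-f_\mu)$, and $\mathbb Ef_t=\mathbb Eh_t$ pointwise. Therefore
$$D_t\leqslant\mathcal B(f_0)+\lambda\,\mathbb E\langle f_0-f_\mu,f_0-h_t\rangle\leqslant\mathcal B(f_0)+\tfrac32r_0+\tfrac12r_t\leqslant3E_0+\tfrac12r_t,$$
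where the last step uses (10). The conclusion follows. □

**Lemma 4.2.** With $a=\eta\lambda$, for all $t$,
$$(1+a)^2r_{t+1}\leqslant r_t-a\,\mathbb E\mathcal B(h_t)+3aN_t .$$

*Proof.* Let $\Delta=K(\nu_{f_t}-\nu^*)$. By (8), $h_{t+1}-f_\mu=\vartheta(h_t-f_\mu-\eta\Delta)$. Define $S,\bar e\geqslant0$ by
$$S^2=\sum_{i,j}\frac{\big(\ell'(y_{ij}f_t(x_{ij}))-\ell'(y_{ij}f_\mu(x_{ij}))\big)^2}{Mn_i},\qquad\bar e^2=\sum_{i,j}\frac{e_t(x_{ij})^2}{Mn_i}.$$
Then $\|\Delta\|^2\leqslant2S^2$. Convexity and smoothness of $\ell$ give
$$(\ell'(z)-\ell'(z'))(z-z')\geqslant\ell(z)-\ell(z')-\ell'(z')(z-z')+\tfrac\mu2(\ell'(z)-\ell'(z'))^2 .$$
Summing over the samples and using $h_t=f_t-e_t$, we obtain
$$\langle\Delta,h_t-f_\mu\rangle\geqslant\mathcal B(f_t)+\mu S^2/2-S\bar e .$$
Since $\eta=\mu/4$, it follows that
$$\|h_t-f_\mu-\eta\Delta\|^2-\|h_t-f_\mu\|^2\leqslant-2\eta\mathcal B(f_t)-\frac{\eta\mu}2S^2+2\eta S\bar e\leqslant-2\eta\mathcal B(f_t)+\frac{2\eta}\mu\bar e^2 .$$

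A nonnegative function $\varphi$ with $1/\mu$-Lipschitz derivative satisfies $\varphi'^2\leqslant2\varphi/\mu$, and hence $\varphi(z+e)\leqslant2\varphi(z)+e^2/\mu$. Applied to each term of $\mathcal B$, this gives $\mathcal B(h_t)\leqslant2\mathcal B(f_t)+\bar e^2/\mu$. The last display is therefore at most $-\eta\mathcal B(h_t)+3\eta\bar e^2/\mu$. Multiply by $\lambda$ and take expectations. □

**Theorem 4.3.** Under Assumption 2.1, for all $p\geqslant1$ and $\lambda,\varepsilon\in(0,1]$, Algorithm 1 is $\varepsilon$-accurate. Its expected running time is
$$\tilde O\Big(\frac Bv\cdot\frac{\min\{\sqrt p,1/\varepsilon\}+M^9}{\lambda\varepsilon}\Big),$$
independently of the sample sizes.

*Proof.* First condition on the anchor. Lemmas 4.1 and 4.2, with $m\geqslant3$, give
$$(1+a)^2r_{t+1}\leqslant(1+a)r_t-a\,\mathbb E\mathcal B(h_t)+3aZ. \tag{12}$$
In particular, $r_{t+1}\leqslant\vartheta r_t+3(1-\vartheta)Z$. We have $r_0\leqslant8$ and $\vartheta^T\leqslant e^{-aT/2}\leqslant\mu/8$. So $r_t\leqslant\mu+3Z$ for $t\geqslant T$. Summing (12) and using $aT\geqslant2$ gives
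$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\mathcal B(h_t)\leqslant r_T+3Z\leqslant\mu+6Z .$$
Let $h=\sum_ih^i$. By convexity, (8), (10) and Lemma 4.1,
$$\mathbb EF(h)-F(f^*)\leqslant2\mu+8Z,\qquad\mathbb E(\hat f_i(x)-h(x))^2\leqslant\mu(\mu+2Z).$$
Now average over the anchor. Lemma 3.3 gives $\mathbb EZ\leqslant\mu$, so the two bounds become $10\mu=\varepsilon$ and $3\mu^2\leqslant\varepsilon^2$.

Sharing the anchor samples is one summation of length $R(p+1)$, in which the owner of a sample contributes it and the others contribute zeros. The iterations use $2T$ summations of length $m$. All entries are integers of $\tilde O(1)$ bits after rescaling. Theorem 3.2 gives the running time. □

**Remark 4.4.** Taking $R=0$ in every dimension gives the same theorem with $Q$ replaced by $1/\varepsilon$, and then no training sample is transmitted. This is not a formal privacy guarantee. Also, every summation can be done by flooding. This needs only Assumption 2.1(c) and one broadcast bit per agent and step, without knowledge of the neighbors. The running time is then $\tilde O(BM^2Q/(\lambda\varepsilon))$.

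## 5. COMMUNICATION LOWER BOUNDS

Fix a graph sequence and a *balanced* set $U$ of agents, meaning $M/3\leqslant|U|\leqslant2M/3$. Let $\mathrm{cap}_U(t)$ count the link activations between $U$ and its complement, in both directions, during the first $\lfloor t\rfloor$ steps.

Alice simulates the agents in $U$, and Bob simulates the others. Suppose a protocol has expected running time at most $\mathcal T$ on every data set. By Markov's inequality, they can complete it with probability at least $0.99$ by exchanging $\mathrm{cap}_U(100\mathcal T)$ bits. If it has not finished by then, they use default outputs.

### 5.1. Training sets with an explicit solution

All of Alice's agents hold one training set, and all of Bob's hold another. The two sets have weights $\pi_A,\pi_B\in[1/3,2/3]$ in (1).

Fix integers $d,R,J\geqslant1$ and a number $\omega\in(0,1]$. There are $R$ *sites*. For each site $r$, Alice has orthonormal vectors $a_{r1},\dots,a_{rJ}\in\mathbf R^{N'}$, and Bob has a unit vector $b_r\in\mathbf R^{N'}$. From now on, $e_j$ denotes a standard basis vector. Put
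$$t_{rj}=\langle a_{rj},b_r\rangle,\qquad\bar a_{rj}=(e_j,a_{rj}),\qquad\bar b_r=(0,\omega b_r),$$
where the last two vectors lie in $\mathbf R^J\times\mathbf R^{N'}$.

Identify the sites with distinct tuples $(r_1,\dots,r_d)\in\{1,\dots,\lceil R^{1/d}\rceil\}^d$. For $\sigma\in\{-1,1\}^{d+1}$, let $\chi(\sigma)=\prod_l\sigma_l$. For $z\in\mathbf R$ and $c\in\mathbf R^{J+N'}$, define the input point
$$w(z,r,c,\sigma)=\big(z,\ \sigma_1e_{r_1}/\sqrt d,\ \dots,\ \sigma_de_{r_d}/\sqrt d,\ \sigma_{d+1}c\big).$$
Its dimension is
$$1+d\lceil R^{1/d}\rceil+J+N'. \tag{13}$$
Larger dimensions are reached by padding the last block with zeros.

Assume $\lambda\leqslant1/400$. By continuity, there is $\tau\in(0,1/8]$ with
$$\pi_Be^{-2-\tau^2/2}\sinh\tau=2\lambda. \tag{14}$$
Let $o=(\tau,0,\dots,0)$. The training sets are as follows.

- Alice's set contains every $w(1,r,\bar a_{rj},\sigma)$ twice with label $+1$ and once with label $-1$.
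- Half of Bob's set consists of the points $w(0,r,\bar b_r,\sigma)$ with labels $\chi(\sigma)$. The other half consists of equally many copies of $(o,+1)$ and $(-o,-1)$.

All inputs have norm at most 2. The points $\pm o$ bring Alice's positive samples to the corner of the hinge loss. There, the small numbers $t_{rj}$ decide which of them become support vectors. Put
$$G=e^{-1}\sinh(1/d)^d\leqslant1,\qquad\zeta_0=\frac{\pi_AG}{3e^2\lambda RJ}\geqslant\frac G{67\lambda RJ}.$$

**Lemma 5.1.** Suppose $\omega^2\leqslant\lambda R$ and all $|t_{rj}|\leqslant\omega$. There are $s_{rj}\in[-1,1]$, with $s_{rj}=\operatorname{sign}t_{rj}$ whenever $|t_{rj}|\geqslant5/(\omega J)$, such that for every unit vector $c\in\mathbf R^J$,
$$f^*\big(w(0,r,(c,0),\sigma)\big)=-\chi(\sigma)\,\zeta_0\sum_js_{rj}\sinh c_j. \tag{15}$$

*Proof.* In any dimension, put
$$\Gamma(x,x')=\tfrac12\big(k(x,x')-k(-x,x')\big)=e^{-(\|x\|^2+\|x'\|^2)/2}\sinh\langle x,x'\rangle .$$
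Define $\Psi_{z,r,c}=2^{-d-1}\sum_\sigma\chi(\sigma)K(w(z,r,c,\sigma),\cdot)$. The constant in $K$ cancels, and the Gaussian kernel factors over the blocks. Hence $\Psi_{z,r,c}(\pm o)=0$, and
$$\Psi_{z,r,c}\big(w(z',r',c',\sigma)\big)=\chi(\sigma)\,\mathbf 1_{r=r'}\,G\,e^{-(z-z')^2/2}\,\Gamma(c,c'). \tag{16}$$
Set
$$u_{rj}=\frac{\pi_B}2e^{-3/2-\omega^2/2}\sinh(\omega t_{rj}),\qquad\gamma=\frac{\pi_Ae^{-2}\sinh2}{3J}.$$
Let $s_{rj}$ be the projection of $u_{rj}/\gamma$ onto $[-1,1]$. We have $|u_{rj}|\geqslant e^{-2}\omega|t_{rj}|/6$ and $\gamma\leqslant5e^{-2}/(6J)$, which gives the stated property of $s_{rj}$.

In (3), give the coefficient $\alpha=(1-s_{rj}\chi(\sigma))/2$ to Alice's positive samples, and $\alpha=1$ to all other samples. The resulting function is
$$f=\frac{\pi_B}{2\lambda}\Gamma(o,\cdot)+\frac{\pi_B}{2\lambda R}\sum_r\Psi_{0,r,\bar b_r}-\frac{\pi_A}{3\lambda RJ}\sum_{r,j}s_{rj}\Psi_{1,r,\bar a_{rj}} .$$
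We check the optimality conditions for each kind of sample.

For each $r$, the vectors $\bar a_{rj}$ are orthogonal. So (14) and (16) give
$$f\big(w(1,r,\bar a_{rj},\sigma)\big)=1+\chi(\sigma)\frac G{\lambda R}(u_{rj}-\gamma s_{rj}).$$
If $u_{rj}\neq\gamma s_{rj}$, then $s_{rj}=\operatorname{sign}(u_{rj}-\gamma s_{rj})$. Thus the positive samples have $\alpha=0$ when the displayed value exceeds 1, and $\alpha=1$ when it is below 1. Also,
$$|u_{rj}-\gamma s_{rj}|\leqslant|u_{rj}|\leqslant\omega^2\leqslant\lambda R .$$
The displayed value is therefore nonnegative, and Alice's negative samples have margin at most 0.

At $w(0,r,\bar b_r,\sigma)$, the first term of $f$ vanishes. The second contributes at most $e^{-\omega^2}\sinh(\omega^2)/(\lambda R)\leqslant1$ to the margin. The third contributes a nonpositive amount, since $s_{rj}t_{rj}\geqslant0$.

At $\pm o$, the margin is $e^{2-\tau^2/2}\sinh(\tau^2)/\sinh\tau\leqslant e^2\tau<1$.

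Hence $f=f^*$. At the points in (15), the first two terms of $f$ vanish, and (16) evaluates the third. □

The next lemma hides a given pair of vectors at a position that the protocol cannot identify.

**Lemma 5.2.** Let Alice and Bob hold unit vectors $a,b\in\mathbf R^N$. Let an index $j^*$ and numbers $(t_j)_{j\ne j^*}$ with $\sum_{j\ne j^*}t_j^2\leqslant3/4$ be public, and put $t_{j^*}=\langle a,b\rangle/2$. Without communication, they can generate the vectors of a site in $\mathbf R^{N+J}$ with inner products $\mathbf t=(t_1,\dots,t_J)$. The law $\mathcal L(\mathbf t)$ of these vectors depends only on $\mathbf t$.

*Proof.* Let $e'_1,\dots,e'_J$ be the additional basis vectors, and let $O$ be a shared Haar-distributed orthogonal matrix. Alice uses $Oa$ at position $j^*$ and $Oe'_j$ at each other position $j$. Bob uses
$$O\Big(\frac b2+\sum_{j\ne j^*}t_je'_j+\Big(\frac34-\sum_{j\ne j^*}t_j^2\Big)^{1/2}e'_{j^*}\Big).$$
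The Gram matrix depends only on $\mathbf t$. Two tuples with the same Gram matrix differ by an orthogonal map, so invariance of the Haar measure proves the claim. □

### 5.2. The cost of training

**Theorem 5.3.** For each integer $d\geqslant1$, there are $c_d,\varepsilon_d>0$ with the following property. Let $\lambda\leqslant1/400$, $\varepsilon\leqslant\varepsilon_d$ and $p\geqslant4d(\lambda\varepsilon)^{-1/d}$. Suppose a protocol satisfies Definition 2.2 with (P) alone, or with (S) alone, and has expected running time at most $\mathcal T$ on every data set. Then every balanced $U$ satisfies
$$\mathrm{cap}_U(100\mathcal T)\geqslant c_d\,\frac{\min\{\sqrt p,1/\varepsilon\}}{\lambda\varepsilon}.$$

*Proof.* Put $C=\mathrm{cap}_U(100\mathcal T)$ and $c'=10^{-8}G^2$. Choose
$$\omega=1,\qquad J=\lfloor c'Q/2\rfloor,\qquad R=\lfloor c'/(\lambda\varepsilon J)\rfloor,\qquad N=J^2,\qquad N'=N+J .$$
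Since $Q\geqslant\varepsilon^{-1/(2d)}$, a small $\varepsilon_d$ ensures $J\geqslant14000$. We have
$$1/\lambda\leqslant c'/(2\lambda\varepsilon J)\leqslant R\leqslant1/(\lambda\varepsilon).$$
So Lemma 5.1 applies to every choice of site vectors. The dimension (13) is at most $p/2+(J+1)^2\leqslant p$.

*Reading the signs.* Put $\zeta=\zeta_0\sinh1$ and $\Psi_{rj}=\Psi_{0,r,(e_j,0)}$. By (16), these public functions are orthogonal and have norm at most 1. By (15), $\langle f^*,\Psi_{rj}\rangle=-\zeta s_{rj}$.

After a complete run, Alice and Bob can compute numbers $H^A_{rj}$ and $H^B_{rj}$ whose sum estimates $\langle h,\Psi_{rj}\rangle$ with mean square error at most $\varepsilon^2$. Under (S), each pairs the sum of their shares with $\Psi_{rj}$. Under (P), Alice takes the signed average of one predictor over the points defining $\Psi_{rj}$, and Bob takes zero.

Let $\beta=\lambda\varepsilon RJ\leqslant c'$. Bessel's inequality and (2) give, for every data set of the family,
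$$\frac1{RJ}\sum_{r,j}\mathbb E\big(H^A_{rj}+H^B_{rj}+\zeta s_{rj}\big)^2\leqslant2\varepsilon^2+\frac{4\varepsilon}{\lambda RJ}\leqslant\frac{6\varepsilon^2}\beta .$$
Call $(r,j)$ *bad* if $|H^A_{rj}+H^B_{rj}+\zeta s_{rj}|\geqslant\zeta/4$. Since $\zeta\geqslant G\varepsilon/(67\beta)$, the expected fraction of bad pairs is at most $96\cdot67^2\beta/G^2<0.01$.

*The reduction.* Let $\theta_1,\dots,\theta_R$ be independent uniform signs, and put $\rho=20/J$. Independently for each $r$, give Alice and Bob $\theta_r\rho$-correlated strings $X_r,Y_r$ of length $N$. Choose a public uniform index $j_r$, and let $t_{rj_r}=\langle X_r,Y_r\rangle/(2N)$. Draw the other $t_{rj}$ publicly and independently from the unconditional law of this variable.

Generate site $r$ by Lemma 5.2, applied to $X_r/\sqrt N$ and $Y_r/\sqrt N$. If the public numbers violate the hypothesis of that lemma, Bob uses a fixed unit vector. Then simulate the protocol.

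By Chebyshev's inequality, $\theta_rt_{rj_r}\geqslant5/J$ with probability at least $0.99$. Since $\mathbb Et_{rj}^2\leqslant101/J^2$, the event $\mathcal E_r=\{\sum_jt_{rj}^2\leqslant3/4\}$ also has probability at least $0.99$. When both events occur, $s_{rj_r}=\theta_r$.

The vector $\mathbf t_r$ has i.i.d. entries and is independent of $j_r$. On $\mathcal E_r$, the site has law $\mathcal L(\mathbf t_r)$. Thus, conditionally on $\mathcal E_r$, the index $j_r$ is uniform and independent of the data set and the run. It follows that
$$\frac1R\sum_r\Pr\big(\mathcal E_r\text{ and }(r,j_r)\text{ is bad}\big)\leqslant0.01 .$$

For each $r$, Bob sends the three-bit number $\lfloor2H^B_{rj_r}/\zeta\rfloor\bmod8$. If $(r,j_r)$ is not bad, Alice then knows $-\zeta s_{rj_r}$ modulo $4\zeta$ to within $3\zeta/4$. This distinguishes $s_{rj_r}=1$ from $s_{rj_r}=-1$, and she announces her guess of $\theta_r$. The whole procedure uses at most $C+4R$ bits. Including unfinished runs, its average error probability is at most $0.04$.

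*Information.* Let $\Pi$ be the transcript. Fano's inequality and the independence of the signs give $I(\theta;\Pi)\geqslant R/2$.

For fixed $\theta$, multiplying each $Y_r$ by $\theta_r$ makes the concatenated strings $\rho$-correlated. This operation preserves the law of independent uniform strings. So Lemma 2.3 bounds the divergence of the law of $\Pi$ given $\theta$ from one common law $P^0$. Therefore
$$R/2\leqslant I(\theta;\Pi)\leqslant\rho^2(C+4R).$$
Hence $C\geqslant RJ^2/1000\geqslant c'J/(2000\lambda\varepsilon)$, which proves the theorem. □

### 5.3. The cost of a single label

One might expect a large saving when only one confident prediction is wanted, at a point known in advance. In high dimension the saving is at most polylogarithmic.

**Theorem 5.4.** There is a universal $c>0$ with the following property. Let $\lambda\leqslant1/400$, $\delta\in(0,1]$, $\lambda\delta\leqslant c$ and $p\geqslant\lambda^{-3}\delta^{-4}$. Then there is a point $\xi\in\mathbf R^p$, independent of the data, for which the following holds. Suppose a designated agent outputs $\operatorname{sign}f^*(\xi)$ with probability at least $3/4$ whenever $|f^*(\xi)|\geqslant\delta$. Suppose also that the expected running time is at most $\mathcal T$ on every data set. Then every balanced $U$ satisfies
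$$\mathrm{cap}_U(100\mathcal T)\geqslant\frac{c\,\lambda^{-3}\delta^{-4}}{\ln^5(1/(\lambda\delta))}.$$

*Proof.* Let $n$ be the least positive integer with $n\equiv1\pmod4$ and $2^{-\kappa n}<\lambda^2\delta^2/3$. Then $n=\Theta(\ln(1/(\lambda\delta)))$. Take $R=d=1$, $\omega=\sqrt\lambda$, and
$$J=\Big\lfloor\frac1{640^2n\lambda^2\delta^2}\Big\rfloor,\qquad\rho=\frac{20n}{\omega J},\qquad N=\Big\lceil\frac{16n^2}{\kappa\rho^2}\Big\rceil,\qquad C_0=\Big\lfloor\frac{\kappa^2}{16\rho^2}\Big\rfloor .$$
For small $c$, we have $\rho\leqslant\omega$, $J\rho^2\leqslant3/4$, $J\geqslant1600n$ and $C_0>1/\kappa$. With $N'=nN+J$, the dimension (13) is $O(\lambda^{-3}\delta^{-4}/n)$, and hence at most $p$.

Let $\xi$ be the point in (15) with all $c_j=J^{-1/2}$ and all signs positive. Write $\bar s=J^{-1}\sum_js_j$. Since $G=e^{-1}\sinh1$, the value $f^*(\xi)$ has the sign of $-\bar s$, and
$$|f^*(\xi)|\geqslant|\bar s|/(160\lambda\sqrt J). \tag{17}$$

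*A hard parity.* Draw a uniform sign $\theta$ and $\theta\rho$-correlated strings $X,Y$ of length $N$. By Lemma 2.3 and Pinsker's inequality, a $C_0$-bit protocol has advantage at most $2\rho\sqrt{C_0}\leqslant\kappa/2$ in guessing $\theta$.

Let $\mathcal D$ be the law of $(X,Y)$ conditioned on
$$|\langle X,Y\rangle/N-\theta\rho|\leqslant\rho/(2n).$$
By Chebyshev's inequality, the excluded event has probability at most $\kappa/4$. Under the conditioning, $\theta=g(X,Y):=\operatorname{sign}\langle X,Y\rangle$, and this sign is still uniform. So $\mathrm{adv}_{\mathcal D}(C_0,g)\leqslant\kappa$. By Lemma 2.4, advantage $1/(3J)$ for $g^{\oplus n}$ under $\mathcal D^n$ requires more than
$$\frac{\kappa C_0\sqrt n}{\log(C_0n)}=\Omega\big(\lambda^{-3}\delta^{-4}n^{-9/2}\big) \tag{18}$$
bits.

*From parity to signs.* Concatenate $n$ independent pairs from $\mathcal D$ and normalize them to unit vectors $a,b\in\mathbf R^{nN}$. Then
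$$t=\frac{\langle a,b\rangle}2=\frac\rho{2n}\Big(\sum_{l=1}^n\theta_l+z\Big)\qquad\text{with }|z|\leqslant\frac12 .$$
Since $n$ is odd, $5/(\omega J)\leqslant|t|\leqslant\rho$, and $\operatorname{sign}t$ is the majority of the $\theta_l$.

Let $\mathcal P_\pm$ be the law of $t$ given $\prod_l\theta_l=\pm1$. The top Fourier coefficient of the majority function gives
$$\mathbb E_{\mathcal P_\pm}\operatorname{sign}t=\pm m_n,\qquad m_n=2^{1-n}\binom{n-1}{(n-1)/2}\geqslant\frac1{2\sqrt n}.$$
Draw $\mathbf t$ from $\mathcal P_\pm^J$ and the site from $\mathcal L(\mathbf t)$. Lemma 5.1 applies, with $s_j=\operatorname{sign}t_j$. By Chebyshev's inequality, $\pm\bar s\geqslant1/(4\sqrt n)$ except with probability $16n/J\leqslant0.01$. In that case (17) gives $\mp f^*(\xi)\geqslant\delta$.

*Isolating one position.* Let $\phi(\mathbf t)$ be the probability that the simulated protocol outputs $-1$ on $\mathcal L(\mathbf t)$. Its mean is at least $0.73$ under $\mathcal P_+^J$ and at most $0.27$ under $\mathcal P_-^J$. Change the laws of the coordinates one at a time. By averaging, there are an index $j^*$ and fixed values $t_j\in[-\rho,\rho]$, $j\ne j^*$, such that
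$$\mathbb E_{t_{j^*}\sim\mathcal P_+}\phi(\mathbf t)-\mathbb E_{t_{j^*}\sim\mathcal P_-}\phi(\mathbf t)\geqslant\frac1{3J}.$$
Alice and Bob insert $(a,b)$ at position $j^*$ by Lemma 5.2, simulate the protocol, and announce the opposite of its label. This has advantage at least $1/(3J)$ for $g^{\oplus n}$ and uses at most $\mathrm{cap}_U(100\mathcal T)+1$ bits. Now apply (18). □

**Corollary 5.5.** Fix $v\leqslant1/3$, and consider the least expected running time in the worst case over data sets and networks satisfying Assumption 2.1.

(a) For fixed $d$, in the parameter range of Theorem 5.3 and with $M^9\leqslant Q$, the time for $\varepsilon$-accurate training is
$$\tilde\Theta\Big(\frac{B\min\{\sqrt p,1/\varepsilon\}}{\lambda\varepsilon}\Big).$$

(b) In the parameter range of Theorem 5.4 and with $M^9\leqslant1/(\lambda\delta^2)$, the time for its single-label task is $\tilde\Theta(B\lambda^{-3}\delta^{-4})$.

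*Proof.* The upper bound in (a) is Theorem 4.3. For (b), run Algorithm 1 with $\varepsilon=\lambda\delta^2/40$, and apply (4) and Markov's inequality.

For the lower bounds, take an undirected path whose middle edge is present only at times $t\equiv B-1\pmod B$. Give weight $1/3$ to every active link and put the remaining weight on the diagonal. Assumption 2.1 holds. The middle cut is balanced and has $\mathrm{cap}_U(100\mathcal T)\leqslant200\mathcal T/B$. Apply Theorems 5.3 and 5.4. □

## 6. CONCLUSION

We studied the communication needed to train the exact Gaussian-kernel SVM with regularized bias over a switching network. For small $\lambda,\varepsilon$ and dimension at least a fixed power of $1/(\lambda\varepsilon)$, the cost is governed by $\min\{\sqrt p,1/\varepsilon\}/(\lambda\varepsilon)$. An anchored random-feature method attains this order up to logarithmic factors, and no interactive protocol improves on it.

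Several questions remain. The lower bounds do not cover fixed dimension. We have not optimized the additive term $M^9$, and we do not know whether the factor $1/v$ is necessary. We also do not know whether the summation rate of Theorem 3.2 is possible when agents do not know their neighbors, or when the switching reacts to their random choices.

## REFERENCES

[1] J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan: Distributed learning with sublinear communication. In: Proc. ICML 2019. arXiv:1902.11259

[2] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff: Streaming complexity of SVMs. In: Proc. APPROX/RANDOM 2020. arXiv:2007.03633

[3] Y. Arjevani and O. Shamir: Communication complexity of distributed convex learning and optimization. In: Advances in Neural Information Processing Systems 2015. arXiv:1506.01900

[4] B. Awerbuch, A. Brinkmann, and C. Scheideler: Anycasting in adversarial systems: routing and admission control. In: Proc. ICALP 2003.

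[5] O. Bousquet and A. Elisseeff: Stability and generalization. J. Machine Learning Research *2* (2002), 499–526.

[6] J. A. Casey, B. Wang, and K. Li: Representative learning for distributed support vector machines. arXiv:2611.00641, 2026.

[7] A. Chakrabarti and O. Regev: An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput. *41* (2012), 1299–1317.

[8] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan, and L. Song: Scalable kernel methods via doubly stochastic gradients. In: Advances in Neural Information Processing Systems 2014.

[9] P. A. Forero, A. Cano, and G. B. Giannakis: Consensus-based distributed support vector machines. J. Machine Learning Research *11* (2010), 1663–1707.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye: Improving the bit complexity of communication for distributed convex optimization. In: Proc. STOC 2024. arXiv:2403.19146

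[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz: Communication complexity of estimating correlations. In: Proc. STOC 2019. Numbering as in arXiv:1901.09100

[12] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong: A random linear network coding approach to multicast. IEEE Trans. Inform. Theory *52* (2006), 4413–4430.

[13] S. Iyer and A. Rao: XOR lemmas for communication via marginal information. In: Proc. STOC 2024. Numbering as in arXiv:2312.03076

[14] R. Johnson and T. Zhang: Accelerating stochastic gradient descent using predictive variance reduction. In: Advances in Neural Information Processing Systems 2013.

[15] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov: Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. In: Advances in Neural Information Processing Systems 2024.

[16] Y. Lu, V. Roychowdhury, and L. Vandenberghe: Distributed parallel support vector machines in strongly connected networks. IEEE Trans. Neural Networks *19* (2008), 1167–1178.

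[17] J. M. Phillips and W. M. Tai: Near-optimal coresets of kernel density estimates. In: Proc. Symposium on Computational Geometry 2018. arXiv:1802.01751

[18] A. Rahimi and B. Recht: Random features for large-scale kernel machines. In: Advances in Neural Information Processing Systems 2007.

[19] D. Richards, P. Rebeschini, and L. Rosasco: Decentralised learning with random features and distributed gradient descent. In: Proc. ICML 2020. arXiv:2007.00360

[20] S. Shalev-Shwartz, Y. Singer, and N. Srebro: Pegasos: primal estimated sub-gradient solver for SVM. In: Proc. ICML 2007.

[21] L. Tassiulas and A. Ephremides: Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. IEEE Trans. Automatic Control *37* (1992), 1936–1948.

[22] Y. Wang, P. Lin, and H. Qin: Distributed classification learning based on nonlinear vector support machines for switching networks. Kybernetika *53* (2017), 595–611.

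[23] P. Xu, Y. Wang, X. Chen, and Z. Tian: COKE: communication-censored decentralized kernel learning. J. Machine Learning Research *22* (2021). arXiv:2001.10133
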